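# Neural inference of Brownian motion: a bandwidth limit for linear networks and its doubly exponential energy cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear recurrent network of $N$ noisy neurons can estimate the velocity of a Brownian particle. A recent weak-signal calculation suggested that the acquired information and its energy cost both grow in proportion to $N$. Here we bound the information in the instantaneous firing rates, in the stationary state, for every stable network whose relaxation matrix has norm at most $g$. The information flow never exceeds $1.04\,g\ln\det(1+R)$, where $R$ is the signal-to-noise matrix of the input. For fixed $g$, not smaller than the neuronal leak rate, this bound and explicit constructions give three laws. With Gaussian tuning curves of fixed width, the largest mutual information is of order $\ln\ln N$. With linear tuning curves of bounded slope, the smallest relative squared error is asymptotically $\pi\gamma/(g\ln N)$, where $1/\gamma$ is the correlation time of the velocity. The least dissipation rate for holding $I$ nats is then $\gamma\exp[(\pi\gamma/g+o(1))e^{2I}]$. With arbitrary bounded tuning curves, the largest information flow is of order $N^{1/3}$.

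> *"Information is information, not matter or energy."*
>
> — Norbert Wiener (1948)

## 1. Introduction: More neurons cannot replace faster neurons

Sensory stimuli change while neurons are responding to them. A population of neurons therefore faces two sources of error, noise and delay. Noise can be averaged out: for a static scalar stimulus, the mutual information with $N$ independent neurons typically grows as $\frac12\ln N$ [1]. It is less clear what a large population can do about delay, and at what metabolic price.

Karbowski [2] studied this question for a linear recurrent network with Gaussian tuning curves, driven by the velocity of a Brownian particle. To leading order in a weak modulation of the population activity, he found that mutual information and entropy production share a factor proportional to $N$, which recurrent excitation enhances. He concluded that the energy needed is proportional to the information gained. That calculation uses only the population mean and mean-field weights. One may hope to do much better by designing the weights and decoding all neurons optimally.

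The available general bounds leave room for this hope. The second law for coupled systems says that the information flow into a sensor cannot exceed its dissipation [3,4]. The flow is also bounded by the transfer entropy rate, and linear sensors with one or two variables have been solved exactly [5]. For linear input, the Kalman–Bucy filter [6] has squared error of order $N^{-1/2}$. It is known that strong balanced feedback speeds up tracking [7–9]. However, these results do not determine what a network of arbitrary size and architecture can achieve when its gain is limited.

Our main result is an inequality that bounds the information flow in all such linear networks, with an optimal leading constant. For the model of Ref. [2] with bounded weights, it shows that the initial linear growth of information ends in $\ln\ln N$, whatever the weights and the decoder. The proof combines a standard entropy balance with an estimate for the Lyapunov equation. The closest matrix results that we know concern the decay of the singular values of its solutions [10,11]. We need instead a weighted trace of the inverse solution, uniformly over non-normal networks.

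Section 2 introduces the model, and Section 3 proves the general inequality. Section 4 applies it to three families of tuning curves. Networks that approach the bounds are constructed in Section 5, and the energy cost is found in Section 6. Three calculations are placed in the Appendices.

## 2. Stochastic dynamics and thermodynamics of the network.

***The stimulus and the neurons.***

We take a Brownian particle under a constant force, in the stationary state. Its velocity $v$ is measured from its mean, in units of its standard deviation. The particle and the firing rates $r_1,\dots,r_N$ obey Eqs. (5) and (41) of Ref. [2]:

$$\dot v=-\gamma v+\sqrt{2\gamma}\,\eta_0,\qquad \dot r_i=-\frac{r_i-c_i(v)}{\tau}+\frac1N\sum_j w_{ij}r_j+\sqrt{\frac{2\sigma^2}{\tau}}\,\eta_i. \tag{1}$$

Here $\eta_0,\dots,\eta_N$ are independent unit white noises. The tuning curves $c_i$ are smooth and grow at most linearly. With $x=r\sqrt{\tau/2\sigma^2}$ and $f=c/\sqrt{2\sigma^2\tau}$, the neural dynamics becomes

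$$\dot x=F+\eta,\qquad F=-Ax+f(v),\qquad A=\frac1\tau-\frac wN. \tag{2}$$

We assume that the network is stable, so that all eigenvalues of $A$ have positive real parts. We say that it has *gain at most* $g$ if the spectral norm satisfies $\|A\|\le g$. Bounded weights give bounded gain, since $\|A\|\le1/\tau+\max|w_{ij}|$.

Brackets denote stationary averages, and $p(v,x)$ is the stationary density. The parameters $\gamma,\tau,\sigma$, and the tuning parameters $r_m,\epsilon$ introduced below, are fixed. Positive constants $C,C'$ may depend on them.

***Information and its flow.***

Let $I$ be the mutual information between $v(t)$ and the whole vector $x(t)$. Let $\mathcal E$ be the least mean squared error of any estimate of $v(t)$ from $x(t)$, linear or not. We also need the Fisher informations

$$J_v=\langle(\partial_v\ln p)^2\rangle,\qquad J_x=\langle|\nabla_x\ln p|^2\rangle .$$

In the stationary state, the information flow into the neurons equals the rate at which the motion of the stimulus erases information [3,5]. For Eq. (1) this rate is

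$$\dot I=\gamma\langle(\partial_v\ln p+v)^2\rangle=\gamma(J_v-1). \tag{3}$$

Stam's inequality [12] states that a density on the line with entropy $h$ and Fisher information $J$ satisfies $e^{2h}J\ge2\pi e$. We apply it to $p(v|x)$ and average with Jensen's inequality, obtaining $h(v|x)\ge\frac12\ln(2\pi e/J_v)$. Since a Gaussian maximizes entropy at a given variance, also $h(v|x)\le\frac12\ln(2\pi e\,\mathcal E)$. Consequently

$$\frac1{\mathcal E}\le e^{2I}\le1+\frac{\dot I}{\gamma}. \tag{4}$$

***Entropy balance and dissipation.***

We use the following theorem [13]. If a stationary probability measure of the generator $\Delta+b\cdot\nabla$ satisfies $\langle|b|^2\rangle<\infty$, then it has a density $p$ with finite Fisher information, and $\int|\nabla p|^2/p=\int b\cdot\nabla p$. Our drift is square integrable, because $A$ is stable and $f$ grows at most linearly. Rescaling the coordinates and integrating by parts gives $\gamma J_v+\frac12J_x=\gamma+\operatorname{tr}A$, or

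$$\dot I=\operatorname{tr}A-\tfrac12J_x. \tag{5}$$

The local mean velocity of the neural state is $\nu=F-\frac12\nabla_x\ln p$. We measure the energy cost by the entropy flow from the neurons to their environment, $\dot S=2\langle F\cdot\nu\rangle$. This counts all neurons, whereas the cost computed in Ref. [2] refers to their mean. From $\langle F\cdot\nabla_x\ln p\rangle=\operatorname{tr}A$ and Eq. (5),

$$\dot S=2\langle|F|^2\rangle-\operatorname{tr}A=2\langle|\nu|^2\rangle+\dot I. \tag{6}$$

This contains the known second law $\dot S\ge\dot I$, and hence $\dot S\ge\gamma(e^{2I}-1)$.

## 3. The bandwidth limit.

Let $H_k$ be the orthonormal Hermite polynomials, for which $\langle H_k(v(t))H_l(v(0))\rangle=\delta_{kl}e^{-k\gamma|t|}$, and put $f_k=\langle fH_k\rangle\in\mathbb R^N$. The fluctuations of the input have the power spectrum

$$R(\omega)=\sum_{k\ge1}\frac{2k\gamma}{k^2\gamma^2+\omega^2}f_kf_k^T\ \le\ R:=\sum_{k\ge1}\frac{2}{k\gamma}f_kf_k^T. \tag{7}$$

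Matrix inequalities are meant in the sense of quadratic forms. The noise has unit spectrum, so $R$ is a signal-to-noise matrix. It does not depend on the weights. We denote its eigenvalues by $\mu_1\ge\mu_2\ge\dots$

**Theorem 1.** *Let $\chi=1+\ln2+\pi/2\approx3.26$. Every stable network (2) with gain at most $g$ satisfies*

$$\dot I\le\frac g\pi\sum_j\frac{\mu_j}{1+\mu_j}\big[\ln(1+\mu_j)+\chi\big]\le1.04\,g\ln\det(1+R). \tag{8}$$

**Proof.** We first reduce the problem to a matrix equation. The covariance of $x$ is

$$\Sigma=\frac1{2\pi}\int(A+i\omega)^{-1}[1+R(\omega)](A^T-i\omega)^{-1}d\omega .$$

Replacing $R(\omega)$ by $R$ shows that $\Sigma\le X$, where $X$ is the positive definite solution of

$$AX+XA^T=1+R. \tag{9}$$

Expanding $\langle|\nabla_x\ln p+\Sigma^{-1}(x-\langle x\rangle)|^2\rangle\ge0$ gives the Cramér–Rao inequality $J_x\ge\operatorname{tr}\Sigma^{-1}\ge\operatorname{tr}X^{-1}$. Multiplying Eq. (9) by $X^{-1}$ and taking the trace gives $2\operatorname{tr}A=\operatorname{tr}[(1+R)X^{-1}]$. Thus Eq. (5) implies

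$$\dot I\le\tfrac12\operatorname{tr}(RX^{-1}). \tag{10}$$

Next we use the bound on the gain. For every vector $y$ and every $t>0$,

$$y^T(1+R)y=2y^TAXy\le2g|y||Xy|\le\frac gt\,y^T(t^2+X^2)y. \tag{11}$$

Taking for $y$ an eigenvector of $X$ shows that all eigenvalues of $X$ are at least $t_0=1/2g$. Inverting the matrix inequality (11) gives $(t^2+X^2)^{-1}\le(g/t)(1+R)^{-1}$.

Let $e$ be a unit eigenvector of $R$ with eigenvalue $\mu$. Put $q=1+\mu$ and $\phi(t)=e^T(t^2+X^2)^{-1}e$. Then

$$\phi(t)\le\frac{g}{qt},\qquad\phi(t)\le\frac1{t^2},\qquad\phi(t)\le\frac{2t_0^2}{t^2+t_0^2}\,\phi(t_0)\quad\text{for }t\le t_0 .$$

The third bound holds because $(t_0^2+s^2)/(t^2+s^2)$ is largest at $s=t_0$ when $s\ge t_0\ge t$. We use the third bound on $[0,t_0]$, the first on $[t_0,q/g]$, and the second on $[q/g,\infty)$. This yields

$$e^TX^{-1}e=\frac2\pi\int_0^\infty\phi(t)\,dt\le\frac{2g}{\pi q}\Big[\frac\pi2+\ln(2q)+1\Big]. \tag{12}$$

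Evaluating the trace (10) in an eigenbasis of $R$ proves the first inequality in Eq. (8).

Finally, let $L=\ln(1+\mu)$. Then $\mu/(1+\mu)=1-e^{-L}\le2L/(2+L)$. Since $\chi\ge2$, the corresponding term of the sum is at most $\chi L$, and $\chi/\pi<1.04$. ∎

Equation (8) resembles the capacity of a Gaussian channel with bandwidth of order $g$. Speed enters it linearly, but signal strength only logarithmically. The architecture does not enter at all. In particular, attaching any number of further neurons without sensory input leaves the bound unchanged, as long as the total gain stays at most $g$.

The constants leave little room. A single neuron with linear tuning and $A=g$ has [5]

$$\dot I=\frac{g\mu_1}{\mu_1+(1+g/\gamma)^2},\qquad\dot S=\frac{\gamma\mu_1}{1+g/\gamma}. \tag{13}$$

Letting $\mu_1\to0$ and $g/\gamma\to0$ shows that $1.04$ cannot be replaced by a number below 1. Section 5 shows that the coefficient $1/\pi$ of the logarithm is exact for strong signals.

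## 4. Limits on neural inference.

We consider three families of tuning curves:

- *linear*: $c_i(v)=c_i(0)+b_iv$, with $|b_i|\le r_m$;
- *Gaussian*, as in Ref. [2]: $c_i(v)=r_m\exp[-(v-u_i)^2/2\epsilon^2]$, with fixed width $\epsilon$ and arbitrary preferred velocities $u_i$;
- *bounded*: any smooth curves with $|c_i|\le r_m$, whose shapes may depend on $N$.

The overall signal-to-noise ratio is $M=Nr_m^2/(\gamma\sigma^2\tau)$.

**Theorem 2.** *Every stable network of $N\ge2$ neurons with gain at most $g$ satisfies*

$$\dot I\le\begin{cases}(g/\pi)\,[\ln(1+M)+\chi]&\text{for linear tuning},\\ Cg(\ln N)^2&\text{for Gaussian tuning},\\ CgN^{1/3}&\text{for bounded tuning},\end{cases} \tag{14}$$

*where $C$ does not depend on $g$ or $N$.*

**Proof.** For linear tuning, $R$ has rank at most one and $\mu_1\le M$, so Theorem 1 applies directly.

For Gaussian tuning, put $\theta^2=2/(2+\epsilon^2)$ and

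$$\psi_i(y)=\sqrt2\,r_m\exp\big[-(y-\theta u_i)^2/(\theta\epsilon)^2\big].$$

A Gaussian integration shows that $c_i(v)$ is the average of $\psi_i(\theta v+\sqrt{1-\theta^2}\,Z)$ over a standard normal $Z$. By Mehler's formula, this averaging multiplies the $k$-th Hermite coefficient by $\theta^k$. Hence $\langle c_iH_k\rangle^2\le2r_m^2\theta^{2k}$ for every $u_i$.

Adding a term $yy^T$ to a matrix that is at least 1 multiplies its determinant by at most $1+|y|^2$. Therefore

$$\ln\det(1+R)\le\sum_{k\ge1}\ln(1+2M\theta^{2k})\le C(\ln N)^2 .$$

Indeed, $2M\theta^{2k}>1$ for only $O(\ln N)$ values of $k$, each contributing $O(\ln N)$. The remaining terms are bounded by a geometric series.

For bounded tuning, Appendix C shows that $\mu_j\le CN/j^3$. Then $\ln\det(1+R)\le\int_0^\infty\ln(1+CN/s^3)\,ds=C'N^{1/3}$. ∎

Together with Eq. (4), the Gaussian case gives, for bounded weights,

$$I\le\ln\ln N+O(1). \tag{15}$$

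This also bounds the information in the population mean, which is a function of $x$. For weak signals the right side of Eq. (8) is approximately proportional to $\operatorname{tr}R$, in agreement with the linear growth found in Ref. [2]. Equation (15) shows that no choice of bounded weights can sustain that growth.

## 5. Networks that approach the limit.

**Theorem 3.** *For linear tuning, and also for Gaussian tuning, one can choose the slopes or preferred velocities, and stable weights, so that any one of the following holds as $N\to\infty$.*

*(a) For a fixed $g\ge1/\tau$, the gain is at most $g$ and $\mathcal E\le(1+o(1))\,\pi\gamma/(g\ln N)$.*

*(b) For a fixed $\bar w\in(0,1/\tau)$, the weights are symmetric, $\max_{ij}|w_{ij}-\bar w|\to0$, and $\mathcal E\le C\ln\ln N/\ln N$.*

*(c) For a fixed $a\in(0,\frac12)$, the gain is at most $g=N^a/\tau$ and $\mathcal E\le(1+o(1))\gamma/g$.*

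*In addition, there are uncoupled networks with bounded tuning and $\dot I\ge N^{1/3}/C$ for large $N$.*

The last statement is proved in Appendix C. For the others, we pass the stimulus through several filters with different relaxation rates and combine their outputs so that the delays nearly cancel.

***The input.***

Group the neurons into $\lfloor N/2\rfloor$ pairs with identical tuning. Assign to the pairs, as values $u_i$, the midpoints of $\lfloor N/2\rfloor$ equal cells of $[-\ln N,\ln N]$. An unpaired neuron gets $u_i=0$. These values are the preferred velocities in the Gaussian case. In the linear case we take $c_i(v)=r_mu_iv/\ln N$.

With $e_1=u/|u|$, we have in both cases (see Appendix A)

$$e_1\cdot f(v)=\beta\,[v+\delta(v)],\qquad\beta=N^{1/2+o(1)},\qquad\langle\delta^2\rangle^{1/2}\le N^{-1+o(1)}. \tag{16}$$

For $m=O(\ln N)$, choose unit vectors $e_2,\dots,e_m$ supported on disjoint sets of $\lfloor N/2m\rfloor$ pairs. Each has entries of equal magnitude on its support, with opposite signs within a pair. These vectors are orthogonal to $e_1$ and to $f(v)$ for all $v$. The space $V=\operatorname{span}(e_1,\dots,e_m)$ is orthogonal to the uniform vector $(1,\dots,1)$.

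***The filters and the decoder.***

Take distinct numbers $\lambda_1,\dots,\lambda_m$, closed under complex conjugation, with $|\lambda_j|\le g$ and $\lambda_*=\min_j\operatorname{Re}\lambda_j>0$. A real normal matrix with these eigenvalues has orthonormal eigenvectors $q_j$ whose sum is real. After a rotation we may regard it as a matrix $B$ on $V$ with $m^{-1/2}\sum_jq_j=e_1$. We set $A=B$ on $V$ and $A=1/\tau$ on $V^\perp$.

Projecting Eq. (2) on $q_j$, we see that $y_j=\sqrt m\,q_j^*x/\beta$ approximates the ideal filter

$$y_j^0=\int_0^\infty e^{-\lambda_js}v(t-s)\,ds .$$

The root mean square error is at most $\langle\delta^2\rangle^{1/2}/\lambda_*+\sqrt{m/\lambda_*}/\beta$. Define

$$\Lambda=\gamma+\sum_j\operatorname{Re}\lambda_j,\qquad\Pi=\max_j\prod_{k\ne j}\left|\frac{\lambda_j+\bar\lambda_k}{\lambda_j-\lambda_k}\right| .$$

Appendix B gives coefficients with $|a_j|\le(\gamma+g)\Pi$ and $\langle|v-\sum_ja_jy_j^0|^2\rangle=\gamma/\Lambda$. The decoder $\operatorname{Re}\sum_ja_jy_j$ therefore shows that

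$$\sqrt{\mathcal E}\le\sqrt{\frac\gamma\Lambda}+m(\gamma+g)\,\Pi\left(\frac{\langle\delta^2\rangle^{1/2}}{\lambda_*}+\frac1\beta\sqrt{\frac m{\lambda_*}}\right). \tag{17}$$

The first term is the error due to delay, and it falls as filters are added. The second is the amplified noise, which grows as the filters become similar.

***Proof of (a).***

Fix $T>0$ and $0<\zeta<1$. We place the eigenvalues on a semicircle, with equal hyperbolic spacing:

$$\lambda_k=g\,(\operatorname{sech}kh+i\tanh kh),\qquad|k|\le T/h,\qquad h=\frac{\pi^2}{(1-\zeta)\ln N}. \tag{18}$$

Such spacing, and the product estimate below, are familiar from rational approximation [14]. Direct substitution gives $|\lambda_j+\bar\lambda_k|/|\lambda_j-\lambda_k|=\coth(|j-k|h/2)$. Hence

$$\ln\Pi\le2\sum_{k\ge1}\ln\coth\frac{kh}2\le\frac2h\int_0^\infty\ln\coth\frac s2\,ds=\frac{\pi^2}{2h}=\frac{1-\zeta}2\ln N .$$

Since $\lambda_*\ge g\operatorname{sech}T$, the second term in Eq. (17) is at most $N^{-\zeta/2+o(1)}$. A Riemann sum gives

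$$\Lambda=(1+o(1))\,\frac gh\int_{-T}^T\operatorname{sech}s\,ds .$$

The integral tends to $\pi$ as $T\to\infty$. Letting $T\to\infty$ and $\zeta\to0$ sufficiently slowly with $N$ proves (a).

***Proof of (b).***

Take $m=\lfloor\ln N/(7\ln\ln N)\rfloor$ and $\lambda_k=(1+k/m^3)/\tau$ for $k=1,\dots,m$. Then $\Lambda\ge m/\tau$ and $\Pi\le(4m^3)^m\le N^{3/7+o(1)}$. Equation (17), with $g=2/\tau$, gives the stated error.

The matrix $B$ is symmetric, and $\|1/\tau-B\|\le1/(\tau m^2)$. The projection of any coordinate vector on $V$ has squared length $O(m/N)$. Therefore all entries of $w=N(1/\tau-A)$ are $O(1/m)$.

Now add $\bar w$ to every weight. This changes $A$ only along the uniform vector, where the eigenvalue becomes $1/\tau-\bar w>0$. The dynamics on $V$ is unaffected.

***Proof of (c).***

Take $m=1$ and $\lambda_1=g$. The second term in Eq. (17) is $N^{(a-1)/2+o(1)}$, which is negligible compared with $\sqrt{\gamma/g}$ for $a<\frac12$. ∎

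***Comparison with the bounds.***

Fix $g\ge1/\tau$. For linear tuning, Theorems 2 and 3 and Eq. (4) determine the optimum asymptotically:

$$\mathcal E_{\min}=(1+o(1))\frac{\pi\gamma}{g\ln N},\qquad I_{\max}=\frac12\ln\frac{g\ln N}{\pi\gamma}+o(1). \tag{19}$$

For Gaussian tuning they determine the information within a factor of two:

$$\tfrac12\ln\ln N-O(1)\le I_{\max}\le\ln\ln N+O(1). \tag{20}$$

By part (b), $(\frac12-o(1))\ln\ln N$ nats are available even with purely excitatory weights that are arbitrarily close to the uniform weights of the mean-field description.

For $g=N^a/\tau$ with $0<a<\frac12$, part (c) and Theorem 2 give $\mathcal E_{\min}=N^{-a+o(1)}$ in both families. The network in (c) uses strong negative feedback along the coding direction, which is the mechanism of tight balance [8,9]. Theorem 2 supplies a converse within the present model. With linear or Gaussian tuning, the error can fall as a power of $N$ only if the gain grows as a power of $N$.

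## 6. Energy cost of decoding.

Let $\dot S_{\min}(I)$ be the infimum of $\dot S$ over stable networks of any size that have gain at most $g$, hold at least $I$ nats, and use tuning curves from a given family.

**Theorem 4.** *Fix $g\ge1/\tau$ and let $I\to\infty$. For linear tuning, with or without the restriction on the slopes,*

$$\ln\frac{\dot S_{\min}(I)}\gamma=(1+o(1))\,\frac{\pi\gamma}g\,e^{2I}. \tag{21}$$

*For Gaussian tuning with at least $\sqrt N$ preferred velocities in $[-1,1]$, there is a constant $C_g$ such that*

$$\frac{e^I}{C_g}\le\ln\frac{\dot S_{\min}(I)}\gamma\le(1+o(1))\,\frac{\pi\gamma}g\,e^{2I}. \tag{22}$$

The condition on preferred velocities excludes populations in which almost no neuron responds to typical stimuli.

**Proof.** The stationary solution of Eq. (2) gives

$$\langle xH_k\rangle=\int_0^\infty e^{-As}e^{-k\gamma s}f_k\,ds=(A+k\gamma)^{-1}f_k .$$

Since $\langle H_k(v)\nabla_x\ln p\rangle=0$, it follows that $\langle\nu H_k\rangle=k\gamma(A+k\gamma)^{-1}f_k$. For $k\ge1$ this vector has length at least $|f_k|/(1+g/\gamma)$. Bessel's inequality and Eq. (6) yield

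$$\dot S\ge\frac2{(1+g/\gamma)^2}\sum_{k\ge1}|f_k|^2=\frac{2\,\langle|f-\langle f\rangle|^2\rangle}{(1+g/\gamma)^2}. \tag{23}$$

For linear tuning this says that $\mu_1\le(1+g/\gamma)^2\dot S/\gamma$. Equations (4) and (8) then give

$$e^{2I}\le1+\frac g{\pi\gamma}\left[\ln\left(1+\Big(1+\frac g\gamma\Big)^2\frac{\dot S}\gamma\right)+\chi\right], \tag{24}$$

which proves the lower bound in Eq. (21).

For Gaussian tuning, each neuron with $|u_i|\le1$ contributes at least a positive constant to the variance in Eq. (23). Thus $\dot S$ is at least a constant times $\sqrt N$. By Eq. (15), $\ln N$ is at least a constant times $e^I$. This proves the lower bound in Eq. (22).

For the upper bounds we use the networks (18), with $T$ and $\zeta$ fixed. They have of order $N/\ln N$ values $u_i$ in $[-1,1]$. Their matrix $A$ is normal, with real parts of the eigenvalues bounded away from zero, so $\|e^{-As}\|$ decays exponentially, uniformly in $N$. Since $\langle|f|^2\rangle=O(N)$, we get $\langle|x|^2\rangle=O(N)$ and $\dot S\le2\langle|F|^2\rangle=O(N)$.

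By the proof of Theorem 3(a), these networks hold $I$ nats once $\ln N\ge(1+\zeta')(\pi\gamma/g)e^{2I}$ and $I$ is large. The number $\zeta'>0$ can be made arbitrarily small by the choice of $T$ and $\zeta$. ∎

The second law requires only $\dot S\ge\gamma(e^{2I}-1)$. Equation (13) shows that one sufficiently fast neuron approaches this value, on letting $g\to\infty$ with $\mu_1/g$ fixed. A limit on the gain thus adds a whole exponential to the cost.

The effect appears already at modest accuracy. Take linear tuning, $g=\gamma$, and three bits of information, so that $e^{2I}=64$. The second law asks for $\dot S\ge63\,\gamma$, whereas Eq. (24) asks for $\dot S>10^{83}\gamma$.

## 7. Concluding remarks.

In the linear network of Ref. [2], the proportionality between information and energy is a property of weak signals. For a large population with bounded weights, delay becomes the main obstacle. It can be compensated by combining filters, but the compensation amplifies noise exponentially. The best achievable information then grows as a double logarithm of the number of neurons and, under the conditions of Theorem 4, of the dissipated power.

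These conclusions concern the information in the present state of the network. An ideal observer who records the entire history of the rates can undo the delay, and with linear tuning reaches the Kalman–Bucy error. Theorem 1 shows that no additional circuit of the same noisy linear neurons can imitate this observer at bounded gain. Networks with nonlinear recurrence or time-dependent weights are not covered.

Two gaps remain. For Gaussian tuning we have not determined the coefficient of $\ln\ln N$, which lies between $\frac12$ and 1. For arbitrary bounded tuning we have found the order of the largest information flow, but for the mutual information it gives only $I\le\frac16\ln N+O(1)$. It would be interesting to know whether ever finer tuning curves can escape the double logarithm.

## Appendix A.

Here we verify Eq. (16). Put $U=\ln N$, and note that $|u|$ is of order $U\sqrt N$. For linear tuning, $\delta=0$ and $\beta$ is of order $\sqrt N$.

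For Gaussian tuning, let $\Delta=2U/\lfloor N/2\rfloor$ be the cell width. Then $e_1\cdot f(v)$ is a fixed multiple of $K(v)/(\Delta|u|)$, where

$$K(v)=\Delta\sum_{\text{pairs}}u_i\,e^{-(v-u_i)^2/2\epsilon^2}.$$

This is a Riemann sum for

$$\int_{-\infty}^\infty s\,e^{-(v-s)^2/2\epsilon^2}ds=\sqrt{2\pi}\,\epsilon v .$$

The discretization error on $[-U,U]$ is at most $\Delta$ times the total variation of the integrand, hence at most $C\Delta(1+|v|)$. The root mean square of $e^{-(v-s)^2/2\epsilon^2}$ over $v$ is at most $e^{-s^2/C}$. The part of the integral with $|s|>U$ is therefore smaller in mean square than any power of $1/N$. Thus $\langle\delta^2\rangle^{1/2}=O(\ln N/N)$, and $\beta$ is of order $\sqrt N/(\ln N)^2$.

## Appendix B.

Here we construct the decoder used in Eq. (17). Consider the all-pass function

$$b(z)=\frac{z-\gamma}{z+\gamma}\prod_{k=1}^m\frac{z-\bar\lambda_k}{z+\lambda_k}=1-\frac{2\Lambda}z+O(z^{-2}).$$

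The function $D(z)=(z+\gamma)[1-b(z)]/2\Lambda$ tends to 1 at infinity, and its only poles are simple poles at the points $-\lambda_j$. Hence $D(z)=1-\sum_ja_j/(z+\lambda_j)$. Computing the residues gives

$$|a_j|=|\gamma+\lambda_j|\,\frac{\operatorname{Re}\lambda_j}\Lambda\prod_{k\ne j}\left|\frac{\lambda_j+\bar\lambda_k}{\lambda_j-\lambda_k}\right|\le(\gamma+g)\Pi .$$

The error $v-\sum_ja_jy_j^0$ is the velocity passed through the filter $D$. The velocity has spectrum $2\gamma/(\gamma^2+\omega^2)$, and $|b(i\omega)|=1$. The mean squared error is therefore

$$\frac{2\gamma}{4\Lambda^2}\int\frac{d\omega}{2\pi}\,|1-b(i\omega)|^2=\frac\gamma{2\pi\Lambda^2}\int\operatorname{Re}[1-b(i\omega)]\,d\omega=\frac\gamma\Lambda .$$

In the last step we closed the contour in the right half-plane, where $b$ is analytic. The large semicircle shows that the integral equals $2\pi\Lambda$.

## Appendix C.

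This Appendix treats arbitrary bounded tuning curves.

***Upper bound on the eigenvalues.***

Let $\mathcal H$ be the Hilbert space of functions $\varphi(v)$ with $\langle\varphi\rangle=0$ and squared norm $\langle\varphi'^2\rangle$. The functions $H_k/\sqrt k$, $k\ge1$, form an orthonormal basis. In particular $\langle\varphi^2\rangle\le\langle\varphi'^2\rangle$. The map $Y\varphi=\langle f\varphi\rangle$ satisfies $R=(2/\gamma)YY^*$.

If $W\subset\mathcal H$ is a closed subspace of codimension at most $d$, then removing the part of $Y$ that acts on $W$ leaves an operator of rank at most $d$. The Eckart–Young theorem gives

$$\sum_{j>d}\mu_j\le\frac2\gamma\big\|Y|_W\big\|_{\rm HS}^2\le M\sup_{\varphi\in W,\ \|\varphi\|=1}\langle|\varphi|\rangle^2 .$$

For $n\ge2$ and each integer $l$ with $|l|\le1+\ln n$, divide $[l,l+1]$ into $n_l=\lceil ne^{-|l|}\rceil$ equal cells. Let $W$ consist of the functions that vanish at all cell endpoints, so that $d\le Cn$.

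On each cell, $|\varphi|$ is at most the integral of $|\varphi'|$ over that cell. Let $\rho$ be the standard normal density. For $\|\varphi\|=1$, the Cauchy–Schwarz inequality gives

$$\int_l^{l+1}|\varphi|\rho\,dv\le\frac{\max_{[l,l+1]}\rho}{n_l\sqrt{\min_{[l,l+1]}\rho}}\le\frac Cn\,e^{-l^2/4+C|l|}.$$

The region $|v|>\ln n$ contributes at most $\Pr(|v|>\ln n)^{1/2}\le C/n$. Thus $\langle|\varphi|\rangle\le C/n$, and $\sum_{j>Cn}\mu_j\le C'N/n^2$. Since the eigenvalues decrease and $\operatorname{tr}R\le M$, we conclude that $\mu_j\le CN/j^3$.

***A population with matching information flow.***

Let $w=0$ and $n=\lfloor N^{1/3}\rfloor$. For each $j=n+1,\dots,2n$, give $\lfloor N/2n\rfloor$ neurons the tuning curve $r_m(1+\cos jv)/2$, and equally many the curve $r_m(1+\sin jv)/2$. Any remaining neurons receive no input.

Write $v_s=v(t-s)$. The group averages of the rates determine

$$y_j=\int_0^\infty e^{-s/\tau}e^{ijv_s}ds+\xi_j .$$

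The $\xi_j$ are centered, independent of each other and of the stimulus, and have variance $O(n/N)$. Define

$$\Phi(v,x)=\sum_jj\operatorname{Im}(e^{-ijv}y_j).$$

Integration by parts and the Cauchy–Schwarz inequality give $J_v\ge\langle\partial_v\Phi\rangle^2/\langle\Phi^2\rangle$.

The increment $d_s=v_s-v_0$ is Gaussian with variance $2(1-e^{-\gamma s})\le2\gamma s$. Hence

$$|\langle\partial_v\Phi\rangle|\ge\sum_j\frac{j^2}{1/\tau+\gamma j^2}\ge\frac nC .$$

The noise contributes $O(n^4/N)=O(n)$ to $\langle\Phi^2\rangle$. The remaining part of $\Phi$ is $-\int_0^\infty e^{-s/\tau}G''(d_s)\,ds$, where $G(y)=\sum_j\sin(jy)/j$. Note that $|G|\le1$, $G(0)=0$ and $\int_0^{2\pi}G'^2dy=\pi n$.

By reversibility, $v_s$ obeys the velocity equation (1), driven by some Brownian motion $Z_s$. Itô's formula gives

$$\gamma\int_0^\infty e^{-s/\tau}G''\,ds=\int_0^\infty e^{-s/\tau}\Big[\Big(\frac G\tau+\gamma v_sG'\Big)ds-\sqrt{2\gamma}\,G'\,dZ_s\Big],$$

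with $G$ and its derivatives evaluated at $d_s$. The mean square of the right side is at most

$$C+C\int_0^\infty e^{-s/\tau}\big\langle(1+v_s^2)\,G'(d_s)^2\big\rangle\,ds .$$

Since $v_s+v_0$ is independent of $d_s$, the conditional mean of $v_s^2$ given $d_s$ is at most $1+d_s^2/4$. The density of $d_s$, multiplied by $2+d_s^2/4$ and folded modulo $2\pi$, is at most $C(1+s^{-1/2})$. The last integral is therefore $O(n)$.

It follows that $\langle\Phi^2\rangle\le Cn$ and $J_v\ge n/C$. By Eq. (3), $\dot I\ge N^{1/3}/C'$ for large $N$. ∎
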